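\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cone}[1]{(\mathcal{B}^k_{#1})_+}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Level sets of uniqueness for the Ising model:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Skalski and Stroi\'nski determined which level sets of the discrete cube, taken as samples, admit a maximum likelihood estimator in the Ising model. We prove their theorem in two paragraphs, with no auxiliary lemmas. The means of a quadratic function over the levels lie on a parabola, and the theorem is read off from the sign of this parabola. We then combine the same argument with a dimension count to find the size of the smallest set of uniqueness for products of Rademacher functions, which confirms a conjecture of the same authors.
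\end{abstract}

{\small
\textbf{Key words:} maximum likelihood, Ising model, set of uniqueness, level sets, symmetrization.

\textbf{Mathematics Subject Classification (2010):} 62F10, 05D05.
}

\section{Introduction}

In an exponential family the likelihood of a sample need not attain its supremum. The classical test for the existence of the maximum likelihood estimator (MLE) is due to Barndorff-Nielsen~\cite[Theorem 9.13]{BN}. For finite state spaces, Bogdan et al.~\cite{BBS} gave another test, which asks whether some non-trivial non-negative function from the space of exponents vanishes on the sample.

Skalski and Stroi\'nski~\cite{SS} answered this question for the Ising model and the level sets of the cube $\{-1,+1\}^k$. They represent the levels by points in the plane, show that these points are the consecutive vertices of a convex polygon, and study its edges and diagonals. We know of no other proof of their theorem in the literature.

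In this paper, we replace the geometry with the sign of one quadratic polynomial. The tools are classical. Averaging over the levels to obtain a polynomial in one variable is the symmetrization of Minsky and Papert~\cite{MP}, and the sign argument is the one behind Gale's evenness condition for cyclic polytopes~\cite{Gale}, see also Shephard~\cite{Shephard}. Our contribution is the observation that nothing more is needed. The proofs use no result of the works just cited.

Section~\ref{sec:level} states the characterization and compares the two proofs. Section~\ref{sec:extr} gives an application to the smallest sets of uniqueness. The proofs are collected in Section~\ref{sec:proofs}. The proof of the main theorem, in Section~\ref{sec:main}, depends only on the definitions.

\subsection{Discrete exponential families}

Let $\X=\{-1,+1\}^k$, and let $\B$ be a linear space of real functions on $\X$ that contains the constants. The exponential family $e(\B)$ consists of the probability densities proportional to $e^{\varphi}$ with $\varphi\in\B$. An MLE for a sample is a member of $e(\B)$ for which the product of the values at the sample points is largest. Put $\B_+=\{\varphi\in\B:\varphi\geq0\}$.

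\begin{definition}[{\cite[Sec.~2]{BBS}}]
A set $U\subset\X$ is of uniqueness for $\B_+$ if every $\varphi\in\B_+$ that vanishes on $U$ vanishes on all of $\X$.
\end{definition}

The next result gives this notion its statistical meaning. It plays no part in our proofs.

\begin{theorem}[{\cite[Theorem 2.2]{BBS}}]\label{thm:mle}
A sample from $\X$ has an MLE in $e(\B)$ exactly when its points form a set of uniqueness for $\B_+$.
\end{theorem}

\subsection{Rademacher functions}

The Rademacher functions are the coordinates $x\mapsto x_a$, $a=1,\ldots,k$. For $0\leq q\leq k$, let
\[
\B^k_q=\operatorname{Lin}\Big\{\prod_{a\in L}x_a:\ L\subset\{1,\ldots,k\},\ |L|\leq q\Big\}.
\]
As $x_a^2=1$, this is the space of all polynomials of degree at most $q$, viewed as functions on $\X$. We shall use the variables
\[
y_a=\frac{1+x_a}{2}\in\{0,1\},\qquad |x|=y_1+\ldots+y_k,
\]
so that $|x|$ counts the positive coordinates of $x$. As $x_a=2y_a-1$ and $y_a^2=y_a$, the products $\prod_{a\in L}y_a$ with $|L|\leq q$ also span $\B^k_q$.

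\subsection{Ising model}

The Ising model on the complete graph with $k$ vertices, with arbitrary real fields $h_a$ and couplings $J_{ab}$, has densities proportional to
\[
\exp\Big(\sum_a h_ax_a+\sum_{a<b}J_{ab}x_ax_b\Big).
\]
It is therefore the family $e(\B^k_2)$. By Theorem~\ref{thm:mle}, the existence of its MLE is governed by the cone $\cone{2}$.

\section{Level sets}\label{sec:level}

\subsection{Definition}

For $D\subset\{0,1,\ldots,k\}$, the level set $W_D$ is
\[
W_D=\{x\in\X:\ |x|\in D\}.
\]
We call $W_m:=W_{\{m\}}$ the $m$-th level. It consists of the points at Hamming distance $m$ from $(-1,\ldots,-1)$. Changing the signs of coordinates preserves $\cone{q}$, so everything below also holds when the distance is measured from another point of $\X$.

\subsection{Full characterization for the Ising model}

The following is the main theorem of~\cite{SS}.

\begin{theorem}[{\cite[Theorem 2.5]{SS}}]\label{thm:main}
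For $k\geq3$ and $D\subset\{0,1,\ldots,k\}$, the level set $W_D$ is of uniqueness for $\cone{2}$ if and only if
\begin{equation}\label{eq:pair}
2\leq j-i\leq k-1\qquad\text{for some } i,j\in D.
\end{equation}
\end{theorem}

Our proof is algebraic. If a function from $\B^k_2$ vanishes on $W_i$ and $W_j$, then its mean over $W_m$ is a constant multiple of $(m-i)(m-j)$. The inequalities in~\eqref{eq:pair} say that this product takes both signs on $\{0,1,\ldots,k\}$, so for a non-negative function the constant is zero. The details, and the converse, are in Section~\ref{sec:main}.

\begin{remark}
The idea of summing a non-negative function over each level is already in~\cite{SS}. The simplification comes from the normalization. There, the level $W_m$ is encoded by the vector $\big(\binom{k-2}{m},\binom{k-2}{m-1},\binom{k-2}{m-2}\big)$, which is divided by the sum of its entries and projected to the plane. The resulting points are examined through lemmas on their symmetry, slopes and heights, an argument for convexity, a construction of supporting functionals, and a lemma on crossing diagonals. If the vector is divided by $|W_m|=\binom km$ instead, its entries become quadratic polynomials in $m$, and all of these steps can be dropped.
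\end{remark}

\section{Extremal properties}\label{sec:extr}

This section is not needed for Theorem~\ref{thm:main}. As in~\cite{SS}, let $u(k,q)$ be the least number of points in a set of uniqueness for $\cone{q}$. In~\cite[Theorem 3.7]{SS} one finds the upper bounds $u(k,2)\leq k+1$, $u(k,3)\leq2k$ and $u(k,q)=O(k^{\lfloor q/2\rfloor})$, with lower bounds of order $\log k$ for fixed $q\geq2$. The equality $u(k,2)=k+1$ is posed as~\cite[Conjecture 3.8]{SS}.

The sign argument extends to higher degrees as follows.

\begin{proposition}\label{prop:alt}
Let $1\leq q\leq k-1$, and let $0\leq m_0<m_1<\ldots<m_{q+1}\leq k$ be integers. Suppose that $D\subset\{0,1,\ldots,k\}$ contains all $m_s$ with $s$ even, or all $m_s$ with $s$ odd. Then $W_D$ is of uniqueness for $\cone{q}$.
\end{proposition}

Suitable level sets of this form are as small as any set of uniqueness can be.

\begin{theorem}\label{thm:u}
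Let $1\leq q\leq k-1$ and $r=\lfloor q/2\rfloor$. Then
\begin{equation}\label{eq:u}
u(k,q)=
\begin{cases}
\sum_{i=0}^{r}\binom ki & \text{if } q=2r,\\[1ex]
2\sum_{i=0}^{r}\binom{k-1}{i} & \text{if } q=2r+1,
\end{cases}
\end{equation}
and the minimum is attained by a level set. In particular, $u(k,2)=k+1$ for $k\geq3$, and $u(k,3)=2k$ for $k\geq4$.
\end{theorem}

Both statements are proved in Section~\ref{sec:other}. The right-hand side of~\eqref{eq:u} is Rao's bound for binary orthogonal arrays of strength $q$~\cite{Rao}. The lower bound uses the squaring argument of Aspnes et al.~\cite{ABFR}, who obtained tight bounds on how well the sign of a low-degree polynomial can approximate parity. Their problem is related to the present one by linear programming duality, and Theorem~\ref{thm:u} should be regarded as a form of their result for sets of uniqueness.

\section{Proofs}\label{sec:proofs}

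\subsection{Main characterization}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: sufficiency.} Let $i,j$ be as in~\eqref{eq:pair}, and let $\varphi\in\cone{2}$ vanish on $W_D$. The function $\varphi$ is a linear combination of $1$, $y_a$ and $y_ay_b$ with $a\neq b$. The positive coordinates of a uniformly random point of $W_m$ form a uniformly random $m$-element subset of $\{1,\ldots,k\}$, so the means of these functions over $W_m$ are
\[
1,\qquad \frac mk,\qquad \frac{m(m-1)}{k(k-1)}.
\]
Hence the mean of $\varphi$ over $W_m$ is a polynomial in $m$ of degree at most $2$. It vanishes at $i$ and $j$, so for some constant $c$,
\[
0\leq\frac1{|W_m|}\sum_{x\in W_m}\varphi(x)=c\,(m-i)(m-j),\qquad m=0,1,\ldots,k.
\]
Since $j-i\geq2$, the point $m=i+1$ lies strictly between $i$ and $j$, which gives $c\leq0$. Since $j-i\leq k-1$, one of the points $m=0$, $m=k$ lies outside $[i,j]$, which gives $c\geq0$. Thus the non-negative function $\varphi$ has mean zero on every level, and so $\varphi\equiv0$.

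\medskip
\emph{Step 2: necessity.} If~\eqref{eq:pair} fails, then any two distinct elements of $D$ are neighbours on the cycle $0,1,\ldots,k,0$. This cycle has length $k+1\geq4$, so it contains no triangle. Hence $D\subset\{d,d+1\}$ for some $0\leq d\leq k-1$, or $D\subset\{0,k\}$. Take, respectively,
\[
\varphi(x)=(|x|-d)(|x|-d-1)\qquad\text{or}\qquad\varphi(x)=|x|\,(k-|x|).
\]
This function belongs to $\B^k_2$, vanishes on the two levels in question, and is positive on the other $k-1$ levels. Therefore $W_D$ is not of uniqueness for $\cone{2}$.
\end{proof}

The functions $(|x|-d)(|x|-d-1)$ are well-known examples of non-negative quadratics on the cube, see, e.g., Lee et al.~\cite{LPWY}.

\subsection{Other proofs}\label{sec:other}

\begin{proof}[Proof of Proposition~\ref{prop:alt}]
Let $\varphi\in\cone{q}$ vanish on $W_D$. For $|L|=l$, the mean of $\prod_{a\in L}y_a$ over $W_m$ equals
\[
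\frac{m(m-1)\cdots(m-l+1)}{k(k-1)\cdots(k-l+1)}.
\]
Hence the mean of $\varphi$ over $W_m$ is $p(m)$ for a polynomial $p$ of degree at most $q$, and $p\geq0$ on $\{0,1,\ldots,k\}$. Write $p(t)$ by the Lagrange interpolation formula with nodes $m_0,\ldots,m_{q+1}$. Comparing the coefficients of $t^{q+1}$ gives
\[
\sum_{s=0}^{q+1}\frac{p(m_s)}{\prod_{v\neq s}(m_s-m_v)}=0.
\]
The $s$-th denominator has the sign $(-1)^{q+1-s}$. The terms with $s$ of one parity vanish, because $p=0$ on $D$. The remaining terms are all non-negative or all non-positive, so they vanish too. Thus $p$ has $q+2$ roots and is the zero polynomial. Since $\varphi\geq0$, we get $\varphi\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:u}]
\emph{Upper bound.} Put $r'=q-1-r\geq0$. Since $q\leq k-1$, we have $k-r'\geq r+2$, so
\[
0,\ 1,\ \ldots,\ r,\ r+1,\ k-r',\ k-r'+1,\ \ldots,\ k
\]
is a strictly increasing sequence with $(r+2)+(r'+1)=q+2$ terms. Let $D$ consist of every second term, chosen so that $r\in D$:
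\[
D=\{r,r-2,\ldots\}\cup\{k-r',k-r'+2,\ldots\}.
\]
By Proposition~\ref{prop:alt}, the set $W_D$ is of uniqueness for $\cone{q}$. It has $N_r+N_{r'}$ points, where
\[
N_n=\binom kn+\binom k{n-2}+\binom k{n-4}+\ldots
\]
and the sum runs over non-negative lower indices. If $q=2r$, then $r'=r-1$ and $N_r+N_{r-1}=\sum_{i=0}^r\binom ki$. If $q=2r+1$, then $r'=r$, and Pascal's rule gives $2N_r=2\sum_{i=0}^r\binom{k-1}i$.

\medskip
\emph{Lower bound.} The products $\prod_{a\in L}x_a$ are orthogonal for the uniform measure on $\X$, so $\dim\B^k_r=\sum_{i=0}^r\binom ki$. Let $U\subset\X$ be any set with fewer points than the right-hand side of~\eqref{eq:u}.

If $q=2r$, then $|U|<\dim\B^k_r$, so some non-zero $f\in\B^k_r$ vanishes on $U$. Put $\varphi=f^2$.

If $q=2r+1$, then for some $\varepsilon\in\{-1,+1\}$ fewer than $\dim\B^{k-1}_r$ points of $U$ have $x_k=\varepsilon$. Choose a non-zero $f\in\B^{k-1}_r$ such that $f(x_1,\ldots,x_{k-1})=0$ at all these points, and put $\varphi(x)=(1+\varepsilon x_k)f(x_1,\ldots,x_{k-1})^2$.

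In both cases $\varphi$ is a non-zero element of $\cone{q}$ that vanishes on $U$. Hence $U$ is not of uniqueness for $\cone{q}$.
\end{proof}

\end{document}
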